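# Tight Weight Bounds for Approximating Multiclass Linear Classifiers under Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the weights of a $k$-class linear classifier must be when it only has to approximate a given one under the standard Gaussian. Diakonikolas, Iakovidis and Ma found a weight blow-up that costs the multiclass perceptron $k^{\Omega(\log k)}$ steps at error $1/k$. Their bound is exponential only for exponentially small error, and does not grow with $k$ at constant error. We show that the answer is $(1/\epsilon)^{\Theta(k)}$ for every error $\epsilon$ below an absolute constant. The hard classifier reports the first-passage time of a random walk, and the matching upper bound compresses the scales of an arbitrary classifier using log-concavity. In particular, the perceptron needs $2^{\Omega(k)}$ steps to reach constant error on clean Gaussian data. A second construction shows that large weights are needed even for weak approximation: there is a $k$-class linear classifier on which every linear classifier with quasi-polynomial integer weights has error $1-o(1)$.

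## 1 Introduction

A linear classifier with $k$ classes ($k$-MLC) stores a vector $w_i\in\mathbb R^d$ for each label and sends $x$ to the label with the largest score $w_i\cdot x$. The perceptron and softmax regression look for these vectors by small additive steps. Their success depends on how large the weights have to be, or equivalently on the margin [CS03]. Some recent noise-tolerant learners also assume a margin [AZ26].

For two classes, approximation removes the need for large weights. Representing a halfspace on the Boolean cube exactly can require integer weights $2^{\Omega(d\log d)}$ [Hås94], but weights $O(\sqrt d)$ suffice for any constant error [Ser07, DDFS14]. Under the Gaussian, the same bound follows by rounding the normal vector.

For more classes, the closest work is that of Diakonikolas, Iakovidis and Ma [DIM26]. They label a Gaussian point by its first positive coordinate. For $l\le k$ and $\eta\le 1/l^2$, they show that weight blow-up costs the perceptron $(1/\eta)^{\Omega(l)}$ steps to reach error $\eta/4^l$. This led them to learn one separator for each pair of labels, an approach since sharpened in [DKM26].

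In their example class $i$ has mass $2^{-i}$, so only $O(\log(1/\epsilon))$ classes matter at error $\epsilon$. Equalizing the masses by shifting the thresholds does not repair this. One can then cut the list into $\mathrm{poly}(1/\epsilon)$ segments, inside which two coordinates rarely fire together, and use a single scale for each segment. This leaves the following question.

> *Under Gaussian marginals, is weight blow-up only a matter of very high accuracy? How large must the weights be for a given error?*

Our lower bounds use a measure that also makes sense for real weights.

**Definition 1.1 (Dynamic Range).** For $W\in\mathbb R^{k\times d}$, let $\mathrm{rg}(W)$ be the largest ratio $|w_{i,c}-w_{j,c}|/|w_{i',c}-w_{j',c}|$ of two nonzero differences in the same column $c$, or $1$ if there are none.

An integer matrix with entries in $[-M,M]$ has $\mathrm{rg}(W)\le 2M$. We write $f_{W,b}(x)=\arg\max_i(w_i\cdot x+b_i)$. The lower bounds allow the approximator arbitrary real biases $b$.

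**Theorem 1.2 (Exponential Weights for Constant Error).** *There is a constant $\epsilon_0>0$ such that, for all sufficiently large $k$ and all $\epsilon\in(0,\epsilon_0]$, some $k$-MLC $f$ on $\mathbb R^k$ has the following property. If $\Pr_{x\sim\mathcal N(0,I)}[f_{W,b}(x)\ne f(x)]\le\epsilon$, then $\mathrm{rg}(W)\ge(1/\epsilon)^{\Omega(k)}$.*

A union bound over the pairs of classes loses a factor $\mathrm{poly}(k/\epsilon)$ at each of $k$ scales, so one might expect an example that needs $k^{\Omega(k)}$. There is none.

**Theorem 1.3 (Matching Upper Bound).** *For every $k$-MLC $f$ on $\mathbb R^d$ and every $\epsilon\in(0,1/2]$, some $k$-MLC with integer weights of magnitude at most $\sqrt d\,(1/\epsilon)^{O(k)}$ differs from $f$ with probability at most $\epsilon$ under $\mathcal N(0,I)$.*

For $d=k$, the worst-case fixed-point precision is therefore $\Theta(k\log(1/\epsilon))$ bits per weight. The pairwise representation of [DIM26] needs only $O(\log(k/\epsilon))$ bits, because each separator can be rounded on its own.

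The constant $\epsilon_0$ is small. Our third result shows that small weights can also fail on almost every input.

**Theorem 1.4 (Large Weights for Weak Approximation).** *There is a constant $c>0$ such that, for all sufficiently large $k$, some $k$-MLC $f$ in dimension $\mathrm{polylog}(k)$ has the following property. If $\Pr_{x\sim\mathcal N(0,I)}[f_{W,b}(x)= f(x)]\ge(\log k)^{-c}$, then $\mathrm{rg}(W)\ge 2^{2^{(\log k)^c}}$.*

This bound exceeds every quasi-polynomial in $k$. Both lower bounds transfer to the standard algorithms (Appendix A).

**Corollary 1.5 (Perceptron, Margins and Softmax).** *For the target of Theorem 1.2 and some $R=(1/\epsilon)^{\Omega(k)}$:*

1. *With probability $0.99$, each of the first $R$ iterates of the multiclass perceptron has error more than $\epsilon$.*
2. *No weight matrix has multiclass margin $1/R$ on a $1-\epsilon$ fraction of the examples.*
3. *Every softmax model with weights in $[-R,R]$ has cross-entropy at least $\epsilon/2$.*

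*For the target of Theorem 1.4, the same statements hold with $R=2^{2^{(\log k)^{\Omega(1)}}}$, perceptron error $1-o(1)$, margin $1/R$ on only an $o(1)$ fraction, and cross-entropy $\Omega(\log\log k)$.*

At error $1/k$, the first item raises the bound of [DIM26] from $k^{\Omega(\log k)}$ to $k^{\Omega(k)}$.

**Preliminaries and Notation.** We write $\gamma$ for the standard Gaussian measure in any dimension and $e_c$ for a coordinate vector. The distance between two classifiers is the measure of the set where they differ. Ties go to the smallest label, so every class of $f_{W,b}$ is convex. A random point is *$\Lambda$-smooth* if its law is at most $\Lambda\gamma$.

The *decision list* of nonzero linear forms $g_1,\dots,g_{k-1}$ outputs the first $i$ with $g_i(x)>0$, and outputs $k$ if there is none. Its classes are convex. As in [DIM26], it is the almost-everywhere limit, as $M\to\infty$, of the MLCs with scores $M^{k-i}g_i$ and $0$. So it suffices to prove the lower bounds for decision lists and their products, losing a factor $2$ in the error or the accuracy. Decision lists are a classical source of large weights [Bei94].

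## 2 The First-Passage Classifier: Proof of Theorem 1.2

Both lower bounds rest on one observation. Where the boundary between classes $q$ and $s$ ends on a flat face of a class $p$, the scale separating $q$ from $s$ must be much smaller than the scale separating $p$ from $q$. This is also the mechanism of [DIM26, Lemma 2.2]. We need a version that inspects only finitely many points. Let $\mathbf 1=(1,1,1)$.

**Lemma 2.1 (Six-Point Test).** *Let $L>3$, and let $\iota:\mathbb R^3\to\mathbb R^d$ be affine, with $\iota(\mathbf 1)-\iota(0)$ a positive multiple of $e_c$. Suppose that for distinct labels $p,q,s$, the function $f_{W,b}\circ\iota$ equals*

- *$p$ at $P_\pm=(0,\,1\pm L,\,\pm L)$,*
- *$q$ at $Q_0=(-1,0,-1)$, $Q_1=(-2,0,1)$ and $Q_2=(-L-3,0,3)$,*
- *$s$ at $S=(-3,-1,0)$.*

*Then $0<w_{q,c}-w_{s,c}\le\frac{2}{L-3}(w_{p,c}-w_{q,c})$.*

*Proof.* Let $A$ be the score of $p$ minus that of $q$, and $A'$ the score of $q$ minus that of $s$, as affine functions on $\mathbb R^3$. Let $\alpha,\alpha'$ be their increments along $\mathbf 1$. These are the two differences in the statement, up to a common positive factor.

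We have $Q_1=S+\mathbf 1$ and $A'(Q_1)\ge0\ge A'(S)$, and tie-breaking makes one of these inequalities strict. Hence $\alpha'>0$ and $A'(Q_1)\le\alpha'$. Next,
$$P_-=2(Q_0+\mathbf 1)-P_+=2Q_1-Q_2-(L-1)\mathbf 1 .$$
The first expression gives $A(P_-)\le2\alpha$, and the second gives $A'(P_-)\le(3-L)\alpha'$. Since $p$ beats $s$ at $P_-$, we obtain $0\le2\alpha-(L-3)\alpha'$. ∎

We call the six images under $\iota$ the *test points*.

**Hard Instance.** For $x\in\mathbb R^k$, put
$$X_l=\sqrt k\,x_1+x_2+\dots+x_l ,$$
and let $f$ be the decision list of $X_1,\dots,X_{k-1}$. Thus $f(x)$ is the first time at which a Gaussian random walk is positive.

An approximator may give up a short run of classes and try to restart its scales afterwards. The self-similarity of the walk prevents this: we pass over the damaged run using longer blocks of labels, for which the damage is negligible. The first lemma selects the blocks. It uses the maximal-function argument familiar from depth-robust graphs [EGS75].

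**Lemma 2.2 (Chain of Blocks).** *Let $k\ge200$, and let $\eta_1,\dots,\eta_k\ge0$ have sum at most $\epsilon$. There are $N\ge k/17$ consecutive integer intervals $I_1,\dots,I_N\subseteq[k/2,k-1]$ such that each length is divisible by $4$, adjacent lengths differ by a factor at most $8$, and $\sum_{l\in I_j}\eta_l\le17\epsilon|I_j|/k$ for every $j$.*

The second lemma applies the six-point test to three blocks of any size. We sample a walk that barely crosses zero once in each block, and then raise or lower the three pieces separately.

**Lemma 2.3 (Testing Three Blocks).** *Let $\delta\in(0,1/4]$. Each interval $I$ of length divisible by $4$ carries a distribution $\nu_I$, depending only on $I$ and $\delta$, with the following property. Let $I,I',I''$ be three consecutive intervals as in Lemma 2.2, the longest of length $n$. There are a random affine map $\iota$ and labels $(p,q,s)\sim\nu_I\times\nu_{I'}\times\nu_{I''}$ such that:*

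1. *$\iota(\mathbf 1)-\iota(0)$ is a positive multiple of $e_1$;*
2. *for $L=1/\delta$, the target $f$ labels the test points as in Lemma 2.1;*
3. *each test point is $O(k/(\delta^3n))$-smooth.*

Both lemmas are proved in Appendix B.

*Proof of Theorem 1.2.* Let $\eta_l=\gamma\{f=l,\ f_{W,b}\ne l\}$, take the intervals of Lemma 2.2, and set $\delta=\epsilon^{1/4}$. Let $m_j$ be a median of $w_{l,1}$ for $l\sim\nu_{I_j}$, chosen among the values $w_{l,1}$.

Apply Lemma 2.3 to $I_{j-1},I_j,I_{j+1}$. Each test point is misclassified with probability at most
$$O\big(k/(\delta^3n)\big)\cdot17\epsilon n/k=O(\epsilon^{1/4}).$$
So for small $\epsilon_0$, Lemma 2.1 shows that with probability greater than $7/8$,
$$0<w_{q,1}-w_{s,1}\le\epsilon^{1/5}(w_{p,1}-w_{q,1}).\tag{1}$$

By independence, the event $\{w_{p,1}\le m_{j-1},\ w_{q,1}\ge m_j,\ w_{s,1}\le m_{j+1}\}$ has probability at least $1/8$. The event $\{w_{q,1}\le m_j,\ w_{s,1}\ge m_{j+1}\}$ has probability at least $1/4$. Each of them meets the event (1), and so
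$$0<m_j-m_{j+1}\le\epsilon^{1/5}(m_{j-1}-m_j).$$
Multiplying over $j$ gives $\mathrm{rg}(W)\ge\epsilon^{-(N-2)/5}$. ∎

## 3 Low-Weight Approximation via Scale Compression: Proof of Theorem 1.3

A *configuration* is a finite set of distinct labeled vectors, which we identify with the classifier it defines. Its *aspect ratio* is its diameter divided by its smallest pairwise distance, or $1$ for a single vector. Deleting vectors changes the classifier only on their classes. In this section, $\epsilon$ is below a small absolute constant.

The main step shrinks all gaps between scales, as seen from one chosen vector. A class at a lower scale can invade a class at a higher scale only where its score is unusually large. Log-concavity bounds that event in terms of the mass lying between the two scales. These masses sum to at most one, so the average gap need only be $\mathrm{poly}(1/\epsilon)$.

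**Lemma 3.1 (Radial Compression).** *Suppose a configuration has at most $m$ vectors, contains $0$, and gives every class mass at least $\epsilon/m$. Its vectors can be multiplied by positive scalars so that all nonzero norms lie in $[1,\epsilon^{-O(m)}]$ and the classifier changes on measure $O(\epsilon)$.*

Centering this operation in the tightest majority cluster halves the problem.

**Lemma 3.2 (Splitting).** *Let $m\ge2$. Every configuration of $m$ vectors is within distance $O(\epsilon)$ of a configuration on a subset of its labels that has diameter $\epsilon^{-O(m)}$ and is partitioned into groups as follows. Each group has at most $m/2$ vectors and diameter at most $1$, and vectors in different groups are at distance at least $m^2/\epsilon$.*

The proofs are in Appendix C.

*Proof of Theorem 1.3.* We show by induction on $m$ that every configuration of $m$ vectors is within distance $C_1\epsilon$ of one on a subset of its labels with aspect ratio at most $\epsilon^{-C_2m}$. The case $m=1$ is trivial.

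Apply Lemma 3.2 and choose a representative in each group. Two homogeneous halfspaces at angle $\theta$ differ on measure $\theta/\pi$. So outside a set of measure $O(\epsilon)$, every comparison between vectors of different groups agrees with the comparison of their representatives. Off that set, the classifier first chooses a group using the representatives, and then chooses a label within the group. This remains true if the groups are replaced by any configurations within distance $1$ of their representatives.

For a group of size $m_g$, use the induction hypothesis with $\epsilon_g=\epsilon m_g/(2m)$. Translate the result so that it contains the representative, and scale it to diameter $1$ unless it is a single vector. The total error is $O(\epsilon)+\sum_gC_1\epsilon_g\le C_1\epsilon$ for large $C_1$. The aspect ratio is at most $\epsilon^{-Cm}\max_g\epsilon_g^{-C_2m_g}$ for an absolute constant $C$. Since $m_g\le m/2$ and $\epsilon\le1/16$,
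$$m_g\ln(1/\epsilon_g)\le\tfrac m2\ln(4/\epsilon)\le\tfrac34m\ln(1/\epsilon).$$
Taking $C_2=4C$ completes the induction.

If all weight vectors of $f$ coincide, take $W=0$. Otherwise discard duplicates and apply the claim with a small constant multiple of $\epsilon$. At least two vectors remain, because each class of $f$ has mass at most $1/2$. Translate one vector to the origin, scale the smallest distance to a large constant times $k^2\sqrt d/\epsilon$, and round to even integers. Each pairwise difference turns by a small constant times $\epsilon/k^2$, so the total error is at most $\epsilon$. Finally, give each deleted label the midpoint of two remaining vectors, so that it wins with probability zero. ∎

## 4 Error Amplification via Convexity: Proof of Theorem 1.4

We take the product of many copies of a low-dimensional decision list. By convexity, a weak approximator of the product is correct on all the test points of many classes in one copy. We cannot control which classes these are, so every dense set of classes must force a long chain of scales.

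**Hard Instance.** Let $h$ be a large integer and $B=144h^{24}$. Fix linear orders $<_1,\dots,<_B$ on $[B]$, no two of which agree on a set of $l=3\sqrt B$ elements. Random orders have this property, since a given pair fails with probability at most $\binom Bl/l!\le(e^2/9)^l$.

For $p,q\in[B]^h$, write $p\prec q$ if $p_j<_{p_{j-1}}q_j$ at the first position $j$ where they differ, with $p_0=1$. Similar twisted lexicographic orders appear in lower bounds for the simplex method [KM72, MS06]. Write $p\to q$ if $p\prec q$ and the two differ in exactly one position.

Let $g$ be the decision list on $\mathbb R^{1+hB}$ of the forms
$$g_p(x)=h\,x_0+\sum_{j=1}^hx_{j,p_j},\qquad p\in[B]^h,$$
taken in the order $\prec$. The target is $g^{\otimes r}(x^{(1)},\dots,x^{(r)})=(g(x^{(1)}),\dots,g(x^{(r)}))$ for a suitable $r=\mathrm{poly}(h)$. A product of MLCs is an MLC, obtained by adding scores, so $g^{\otimes r}$ is a limit of MLCs.

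**Lemma 4.1 (Dense Sets Contain Long Paths).** *Every $A\subseteq[B]^h$ of density at least $1/(2h)$ contains a directed path with more than $2^h$ edges.*

**Lemma 4.2 (Smooth Test Points).** *There are jointly distributed points $x^p$, for $p\in[B]^h$, and affine maps $\iota_{pqs}$, one for each path $p\to q\to s$, with the following properties.*

1. *$g(x^p)=p$. Each $\iota_{pqs}(\mathbf 1)-\iota_{pqs}(0)$ is a positive multiple of $e_0$, and $g$ labels the test points of $\iota_{pqs}$ as in Lemma 2.1 with $L=7$.*
2. *List the test points with label $p$, and pad the list with copies of $x^p$ to length $T=6(hB)^2$. If $p$ is uniform and $v$ is a uniform entry of its list, then $x^p$, $v$ and $(x^p+v)/2$ are $\mathrm{poly}(h)$-smooth.*

Let $\mathcal C$ be the set on which $f_{W,b}$ agrees with $g^{\otimes r}$. A *random section* $\mathcal S\subseteq\mathbb R^{1+hB}$ of $\mathcal C$ is obtained by choosing $i\in[r]$ uniformly and fixing all blocks other than $x^{(i)}$ to independent Gaussian values. The next lemma uses the influence bound for convex sets of Black, Blais and Harms [BBH24].

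**Lemma 4.3 (Sections Are Stable).** *Let $(u,v)$ be a random pair, independent of $\mathcal S$, with $g(u)=g(v)$. If $u$, $v$ and $(u+v)/2$ are $\Lambda$-smooth, then*
$$\Pr[u\in\mathcal S]\ge\gamma(\mathcal C)-\sqrt{\Lambda/r},\qquad\Pr[u\in\mathcal S,\ v\notin\mathcal S]=O(\Lambda r^{-1/5}).$$

The three lemmas are proved in Appendix D.

*Proof of Theorem 1.4.* Suppose that $\gamma(\mathcal C)\ge1/h$. Draw $\mathcal S$ and the objects of Lemma 4.2 independently. Let $A$ be the set of $p$ for which $x^p$ and all test points with label $p$ lie in $\mathcal S$. By Lemma 4.3 and a union bound over the list,
$$\mathbf E\,|A|/B^h\ge\frac1h-\sqrt{\Lambda/r}-O(T\Lambda r^{-1/5})\ge\frac1{2h},$$
where $\Lambda=\mathrm{poly}(h)$ and $r$ is a large enough power of $h$.

Fix an outcome in which $A$ has density at least $1/(2h)$. This fixes $i$ and the labels of the other blocks, so each $p$ names one label of the product. Let $\sigma_p$ be the coefficient of $x^{(i)}_0$ in its weight vector. For every path $p\to q\to s$ in $A$, Lemma 2.1 gives $0<\sigma_q-\sigma_s\le(\sigma_p-\sigma_q)/2$. Lemma 4.1 then gives $\mathrm{rg}(W)\ge2^{2^h}$.

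The target has $(B^h+1)^r=2^{\mathrm{poly}(h)}$ labels and dimension $\mathrm{poly}(h)$. Given $k$, take the largest $h$ that needs at most $k$ labels, and leave the other labels unused. Then $h=(\log k)^{\Theta(1)}$, which proves the theorem. ∎

## 5 Conclusions and Limitations

Weight blow-up for multiclass linear classifiers persists at constant error under the Gaussian, and its order is $(1/\epsilon)^{\Theta(k)}$. These are bounds on representation. They do not rule out polynomial-time proper learning, since a linear program can output weights with polynomially many bits. Likewise, Theorem 1.3 limits what arguments about weight size can prove, but it is not a convergence guarantee for the perceptron.

We have not optimized $\epsilon_0$ or the constants in the exponents. We do not know whether Theorem 1.4 is tight. In particular, it is open whether accuracy $1\%$ can require weights $2^{\Omega(k)}$.

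# Supplementary Material

Appendix A lists the facts we use and proves Corollary 1.5. Appendices B, C and D prove the lemmas of Sections 2, 3 and 4.

## A Omitted Facts and Preliminaries

**Fact A.1.** Every finite family of intervals has a subfamily with the same union that covers no point more than twice. Any minimal subfamily with that union will do.

**Fact A.2.** For $u,v>0$, a Brownian bridge of duration $t$ from $-u$ to $-v$ stays negative with probability $1-e^{-2uv/t}$. This is a lower bound for the bridge observed at integer times.

**Fact A.3.** Let $K$ be convex with $\gamma(K)>0$, and let $w\ne0$.

- (a) The function $u\mapsto\gamma(K\cap\{w\cdot x>u\})$ is log-concave [Pré73].
- (b) If $w\cdot x\ge0$ on $K$ and $\mu=\mathbf E[w\cdot x\mid K]$, then $\Pr[w\cdot x\le u\mu\mid K]=O(u)$ [CW01].
- (c) In the setting of (b), $\gamma(K)\|w\|\le\mu\le\|w\|/\gamma(K)$. The first inequality follows from [DIM26, Lemma 3.3].

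**Fact A.4 ([BBH24]).** For every convex $K\subseteq\mathbb R^n$, at most $\widetilde O(n^{3/4})\,3^n$ pairs of points of $\{-1,0,1\}^n$ at distance $1$ have exactly one point in $K$.

### A.1 Proof of Corollary 1.5

*Perceptron.* The algorithm starts from zero or from standard Gaussian weights. On a mistake, it adds the example $x$ to the row of the true label and subtracts it from the row of the predicted label. We follow the anti-concentration argument of [DIM26].

In one step, a difference $\Delta=w_{i,c}-w_{j,c}$ either stays fixed or moves to one of the four values $\Delta\pm x_c$, $\Delta\pm2x_c$. Given the past, each of these lies in $[-\eta,\eta]$ with probability at most $\eta$. So, except with probability $O(Rdk^2\eta)$, all nonzero differences in the first $R$ iterates exceed $\eta$ in magnitude. By Markov's inequality, all entries are at most $\mathrm{poly}(R,d,k)$ with probability $0.995$. Choosing $\eta=1/\mathrm{poly}(R,d,k)$, all iterates have dynamic range $\mathrm{poly}(R,d,k)$ with probability $0.99$. Now apply Theorem 1.2 or Theorem 1.4.

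*Margins.* The margin of $(x,y)$ is $\min_{j\ne y}(w_y-w_j)\cdot x/\|x\|$, where $\sum_i\|w_i\|^2\le1$. Round $2R\sqrt d\,W$ to integers. This changes each score difference by at most $\sqrt d\,\|x\|$, so every example of margin $1/R$ is still classified correctly. The rounded matrix has dynamic range $O(R\sqrt d)$.

*Softmax.* Let $P_W(x)$ be the probability that the model assigns to $f(x)$. Round $W$ to a matrix $W'$ of multiples of $\eta$. Then $\mathbf E|P_W-P_{W'}|\le\eta d$ and $\mathrm{rg}(W')=O(R/\eta)$. Sampling from a softmax is the same as taking the argmax after adding independent Gumbel biases. Hence $\mathbf EP_{W'}$ is an average of accuracies of classifiers $f_{W',b}$. Take $\eta=\epsilon/(2d)$ for the first target and $\eta=(\log k)^{-c}/d$ for the second, and use $\mathbf E[-\ln P_W]\ge-\ln\mathbf EP_W$. ∎

## B Omitted Details from Section 2

### B.1 Proof of Lemma 2.2

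Divide the last $4K$ labels of $[k-1]$ into $K=\lfloor k/8\rfloor$ *units* of four labels. Call a unit *good* if every interval of units containing it has $\eta$-mass at most $4\epsilon/K$ per unit. By Fact A.1, at most $K/2$ units are not good.

Make each good unit a block. Suppose two successive good units have $t\ge1$ units between them. Take the largest $j\ge0$ with $t\ge3\cdot2^j-2$, and split these units into blocks of
$$1,2,\dots,2^{j-1},\ \rho,\ 2^{j-1},\dots,2,1$$
units, where $\rho=t-2^{j+1}+2\in[2^j,2^{j+2})$. For $j=0$ there is only the middle block.

Adjacent lengths differ by a factor at most $8$. Each block lies in an interval of at most twice its length that contains a good unit. So a block $I$ has mass at most $2\epsilon|I|/K\le17\epsilon|I|/k$. There are at least $K/2\ge k/17$ blocks. ∎

### B.2 Proof of Lemma 2.3

**Hills.** Let $I=\{a,\dots,a+t-1\}$. Consider a Gaussian walk on the indices $a,\dots,a+t/2$. With constant probability, its midpoint exceeds both endpoints by $2\sqrt t$. By the maximal inequality, there is then a constant $C_0$ for which the following event has probability $\Omega(1)$: the maximum exceeds each endpoint by an amount in $[2\sqrt t,C_0\sqrt t]$.

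Condition on this event, and translate the walk so that its maximum is uniform in $(0,\delta\sqrt t)$. Call the result a *hill* $H$. Its endpoints lie in $[-C_0\sqrt t,-\sqrt t]$. With $\phi$ the standard normal density, its density is at most
$$O\Big(\frac1{\delta\sqrt t}\Big)\prod_l\phi(H_{l+1}-H_l).\tag{2}$$
Let $\nu_I$ be the law of the first index at which $H$ is positive.

**The base path.** The map $x\mapsto X$ is a linear bijection, so we work with paths. Sample independent hills on $I,I',I''$, with first positive indices $p,q,s$. All three lengths are $\Theta(n)$. Call the two stretches between the hills *ramps*. Complete the path according to its conditional law under $\gamma$ given the hills, conditioned further on the event
$$\mathcal E=\{X_1\ge-2\sqrt k,\ \text{and }X<0\text{ before the first hill and on both ramps}\}.$$

We bound the smoothness of this path. Let $a$ be the first index of $I$. Under $\gamma$, the joint density of the three hills is the product of their increment densities, the density of $X_a$, and two transition densities across the ramps. At the sampled values, the density of $X_a$ is $\Omega(k^{-1/2})$ and each transition density is $\Omega(n^{-1/2})$. By (2), the sampled hills have density $O(\delta^{-3}\sqrt{k/n})$ relative to $\gamma$.

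Given the hills, the ramps and the past are independent. By Fact A.2, each ramp is negative with probability $\Omega(1)$. Since $a\ge k/2$, the variable $X_1$ is conditionally Gaussian with mean $O(\sqrt k)$ and variance $\Theta(k)$. It therefore lies in $[-2\sqrt k,-\sqrt k]$ with probability $\Omega(1)$. In that case, Fact A.2 shows that the bridge from $X_1$ to $X_a$ is negative with probability $\Omega(\sqrt{n/k})$. So $\mathcal E$ has conditional probability $\Omega(\sqrt{n/k})$, and the base path $X$ is $O(k/(\delta^3n))$-smooth.

**The test points.** Let $\psi_j$ be $1$ on the $j$-th hill and $0$ on the other two. Extend it linearly across the ramps, and by constants before the first hill and after the last. Then $\psi_j\ge0$ and $\psi_1+\psi_2+\psi_3=1$. Define
$$\iota(U,V,Y)=X+\delta\sqrt n\,(U\psi_1+V\psi_2+Y\psi_3).$$
Moving along $\mathbf 1$ raises the whole path, and so only increases $x_1$. This is the first property.

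If $U=0$, nothing changes up to the end of the first hill, so the label is $p$. If $U\le-1$ and $V=0$, the path is negative before the second hill and unchanged on it, so the label is $q$. Likewise, if $U,V\le-1$ and $Y=0$, the label is $s$. This is the second property.

Each test point is $X+\psi$ for a deterministic $\psi$ of magnitude $O(\sqrt n)$, because $\delta L=1$. The logarithms of the Gaussian densities at $X$ and at $X+\psi$ differ by
$$\frac{2X_1\psi(1)+\psi(1)^2}{2k}+\sum_{\text{ramps}}\frac{2\,\Delta X\,\Delta\psi+(\Delta\psi)^2}{2\cdot\text{length}},$$
where $\Delta$ denotes the total change across a ramp. Here $|X_1|\le2\sqrt k$, $|\Delta X|=O(\sqrt n)$, and each length is $\Theta(n)$. So the difference is $O(1)$, and the shift changes the smoothness by a constant factor. ∎

## C Omitted Details from Section 3

### C.1 Proof of Lemma 3.1

Let $F(x)=\max_iw_i\cdot x\ge0$. For each nonzero $w_i$, let $\mu_i$ be the mean of $w_i\cdot x$ on class $i$. Call a point of class $i$ *typical* if $w_i\cdot x\in[\epsilon\mu_i,\mu_i/\epsilon]$. By Fact A.3(b) and Markov's inequality, the atypical points have total measure $O(\epsilon)$.

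**Layers.** Group the classes into *layers* $1,2,\dots$ according to the connected components of $\bigcup_i[\epsilon\mu_i,\mu_i/\epsilon]$, from the largest values to the smallest. Extend the components to a partition of $(0,\infty)$ into intervals $Z_1,Z_2,\dots$. Put
$$\nu_a=1+|\text{layer }a|+m\Pr[F\in Z_a],\qquad\omega_a=4\ln(\nu_a\nu_{a+1}/\epsilon).$$
Since $\sum_a\ln\nu_a\le2m$, we have $\sum_a\omega_a=O(m\ln(1/\epsilon))$.

Let $\ell_a$ be the logarithm of the ratio of the smallest $\mu_i$ in layer $a$ to the largest in layer $a+1$. For an interval $I$ of indices, write $\ell(I)=\sum_{a\in I}\ell_a$, and similarly for other sequences. Choose $\ell'$ with minimum sum subject to
$$0\le\ell'\le\ell,\qquad\ell'(I)\ge\min\{\ell(I),\omega(I)\}\ \text{ for every interval }I.\tag{3}$$
By minimality, each $a$ with $\ell'_a>0$ lies in an interval for which equality holds. Fact A.1 then gives $\sum_a\ell'_a\le2\sum_a\omega_a$.

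Multiply the vectors of layer $a$ by $\lambda_a$, where $\lambda_{a+1}/\lambda_a=e^{\ell_a-\ell'_a}\ge1$. Within a layer, consecutive values $\mu_i$ differ by a factor at most $\epsilon^{-2}$. So all the rescaled values $\lambda_a\mu_i$ are within a factor $\epsilon^{-O(m)}$ of one another. By Fact A.3(c), so are the rescaled norms. A common factor puts them in the stated range.

**Error.** The class of the zero vector is unchanged. A point of class $i$ in layer $a$ can be lost only to a class $j$ in a layer $a+n$ with $n\ge1$ and $\lambda_{a+n}>\lambda_a$. For $I=\{a,\dots,a+n-1\}$ we then have $\ell'(I)<\ell(I)$, so (3) gives
$$\frac{\lambda_a\mu_i}{\lambda_{a+n}\mu_j}\ge e^{\omega(I)}\ge D:=\Big(\frac{\Pi}{\epsilon^{n}}\Big)^4,\qquad\Pi=\nu_a\nu_{a+1}\cdots\nu_{a+n}.$$
Consider the function
$$G(u)=\gamma\{F\le\mu_i/\epsilon,\ w_j\cdot x>u\mu_j\},$$
which is log-concave by Fact A.3(a). The typical points of class $i$ that are lost to $j$ have measure at most $G(\epsilon D)$.

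We know two things about $G$. First,
$$G(\epsilon)\le\Pr[F\in Z_a\cup\dots\cup Z_{a+n}]\le\Pi/m,$$
because every $\nu$ is at least $2$. Second, at least half of class $j$ has $w_j\cdot x\in(\epsilon\mu_j,4\mu_j]$, and $F\le\mu_i/\epsilon$ on that part. Hence $G(\epsilon)-G(4)\ge\epsilon/(2m)$.

Together these give $G(4)/G(\epsilon)\le e^{-\epsilon/(2\Pi)}$. By log-concavity, for $u\ge4$,
$$G(u)\le\frac\Pi m\,e^{-u\epsilon/(8\Pi)}\le\frac{8\Pi^2}{m\epsilon u}.$$
Take $u=\epsilon D$ and sum over the at most $\Pi$ classes of layer $a+n$. The result is at most $8\epsilon^{4n-2}/m$. Summing over $n$ and $i$ gives $O(\epsilon^2)$. ∎

### C.2 Proof of Lemma 3.2

Delete the classes of mass below $\epsilon/m$. This costs at most $\epsilon$, and the remaining classes only grow.

If a triangle of remaining vectors has angle $\theta$ at $w_j$, then class $j$ lies in a wedge of measure $(\pi-\theta)/(2\pi)$. So the largest angle of every such triangle lies in $[\pi/3,\pi-2\pi\epsilon/m]$, and its sine is at least $\epsilon/m$.

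Among the balls that are centered at a remaining vector and contain more than half of the remaining vectors, choose one of minimum radius $\rho$. Translate its center to $0$ and apply Lemma 3.1.

**Majorities are spread out.** We claim that after the rescaling, every set $S$ of more than half of the vectors has diameter at least $\epsilon/(2m)$. This is clear if $0\in S$. Otherwise, consider the vectors before rescaling. The set $S$ meets the ball in some $w_i$, and by minimality some $w_j\in S$ has $\|w_i-w_j\|\ge\rho\ge\|w_i\|$. In the triangle $0,w_i,w_j$, the side opposite $0$ is therefore at least half the longest side. By the law of sines, the angle at $0$ has sine at least $\epsilon/(2m)$. Rescaling preserves this angle and makes both norms at least $1$, which proves the claim.

**Creating a gap.** Let $\rho_t=(\epsilon/m)^{4t}$ for $t\ge1$. Join two rescaled vectors if their distance is at most $\rho_t$, and let $\mathcal P_t$ be the partition into connected components. Let $H_t\le\ln m$ be the entropy of the part of $\mathcal P_t$ containing the winning vector at a Gaussian point.

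In each part of $\mathcal P_t$, keep only its heaviest subpart in $\mathcal P_{t+1}$. The entropy of a distribution is at least one minus its largest probability, so this deletes mass at most $H_{t+1}-H_t$. That difference is zero for some $t\le m$, and is at most $\epsilon$ for some $t\le\lceil(\ln m)/\epsilon\rceil$. Choose the first $t$ for which it is at most $\epsilon$. Then
$$(t+1)\ln(m/\epsilon)=O(m\ln(1/\epsilon)),$$
by the first bound when $\epsilon\le m^{-1/2}$ and by the second otherwise.

The kept subparts are the groups. They are more than $\rho_t$ apart and have diameter at most $m\rho_{t+1}<\epsilon/(2m)$. By the claim, each has at most $m/2$ vectors. Dividing all vectors by $m\rho_{t+1}$ finishes the proof. ∎

## D Omitted Details from Section 4

### D.1 Proof of Lemma 4.1

Put $\eta=h^{-3}$, $u=2h^3$ and $t=2h^6$. Let $\lambda(p)$ be the number of edges of the longest path in $A$ that ends at $p$. On each axis-parallel line, list the elements of $A$ in the order $\prec$. The function $\lambda$ increases strictly along each list.

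Let $I_j(p)$ be the interval between the $\lambda$-values of the $t$-th predecessor and the $t$-th successor of $p$ in its list for direction $j$. It is undefined for at most $2t\le\eta B$ elements of each line. We claim that for each $j<h$, all but $O(\eta)B^h$ elements of $A$ satisfy
$$|I_j(p)|\ge2\,|I_{j+1}(p)|,\tag{4}$$
with both intervals defined. Since $O(h\eta)<1/(2h)$, some $p$ then satisfies (4) for every $j$. For this $p$ we have $|I_1(p)|\ge2^{h-1}\cdot2t>2^h$, which proves the lemma.

To prove the claim, fix all digits other than $p_j$ and $p_{j+1}$. This leaves a $B\times B$ array, with rows indexed by $p_j$ and columns by $p_{j+1}$. All columns are ordered by $<_{p_{j-1}}$, and we arrange the rows in this order. Row $a$ is ordered by $<_a$.

Consider the entries $(a,e)\in A$ for which $I_{j+1}$ is defined. Call such an entry *uncapped* if no entry $(a',e)\in A$ in the next $u$ rows has $\lambda(a',e)\ge\max I_{j+1}(a,e)$.

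Suppose that at least $\eta B^2$ entries are uncapped. Then some strip of $u$ consecutive rows contains at least $\eta uB=2B$ of them. By convexity, at least $B$ pairs of these share a column. So some row $a$ and some later row $a'$ of the strip both have uncapped entries in the same $2B/u^2$ columns.

List these columns in the order $<_a$ and keep every $t$-th one. This leaves $2B/(u^2t)=3\sqrt B$ columns, on which $<_a$ and $<_{a'}$ cannot agree. So two of them satisfy $e<_ae'$ and $e'<_{a'}e$. Then
$$\max I_{j+1}(a,e)\le\lambda(a,e')<\lambda(a',e')<\lambda(a',e),$$
which contradicts the assumption that $(a,e)$ is uncapped. The same argument with all orders reversed handles $\min I_{j+1}$.

Thus all but $O(\eta)B^2$ entries $p$ of $A$ in the array are *regular*, meaning that both intervals are defined and $I_{j+1}(p)$ lies between the $\lambda$-values of the $u$-th predecessor and the $u$-th successor of $p$ in its column.

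Take two regular entries whose positions in the list of a column differ by between $2u$ and $t-u$. Their intervals $I_{j+1}$ have disjoint interiors, and both lie in the interval $I_j$ of either entry. So the entry with the shorter $I_{j+1}$ satisfies (4). It follows that among any $t-u$ consecutive entries of the list, at most $2u$ regular entries violate (4). This is $O(\eta B)$ entries in each column, as claimed. ∎

### D.2 Proof of Lemma 4.2

**The points $x^p$.** Independently for each $j\in[h]$, let $y_j$ be distributed as the maximum of $B$ standard Gaussians. Given $y_j$, let $z_{j,1},\dots,z_{j,B}$ be independent standard Gaussians conditioned to be below $y_j$. Set $x^p_{j,p_j}=y_j$, and $x^p_{j,a}=z_{j,a}$ for $a\ne p_j$. For uniform $p$, these $hB$ coordinates are exactly standard Gaussian.

Now condition on the event that $|y_j|,|z_{j,a}|\le4\sqrt{\ln B}$ and $y_j-z_{j,a}\ge B^{-3}$ for all $j,a$. Each pair $(y_j,z_{j,a})$ is distributed as the maximum of $B$ Gaussians together with a uniformly chosen other one of them. So its gap is below $B^{-3}$ with probability $O(B^{-2})$, and a union bound shows that the event has probability at least $1/2$.

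Let $\xi=B^{-4}$, and choose $x^p_0$ so that $g_p(x^p)$ is uniform in $(0,\xi)$. All other forms are negative at $x^p$, so $g(x^p)=p$. Since $|x^p_0|=O(\sqrt{\ln B})$, the point $x^p$ is $\mathrm{poly}(h)$-smooth for uniform $p$.

**The maps.** Fix a path $p\to q\to s$ whose two steps change positions $j$ and $j'$. Define $\bar x$ by setting the coordinates $(l,p_l),(l,q_l),(l,s_l)$ to $y_l$ for every $l$, setting the other coordinates to $z_{l,a}$, and putting $\bar x_0=-\frac1h\sum_ly_l$.

The forms $g_p,g_q,g_s$ vanish at $\bar x$. If $j\ne j'$, then so does the form $g_p-g_q+g_s$, which belongs to the fourth corner of the rectangle. All other forms are at most $-B^{-3}$.

Let $J$ consist of coordinate $0$ and the coordinates $(l,p_l),(l,q_l),(l,s_l)$ for $l\in\{j,j'\}$, so that $|J|\le5$. Let $\zeta$ be independent and uniform in $[0,\xi/(10h)]^J$. Define
$$\iota_{pqs}(U,V,Y)=\bar x+\zeta+\xi\Big(\frac{V+1/2}{h}\,e_0+(U-V)\,e_{j,p_j}+(Y-V)\,e_{j',s_{j'}}\Big).$$
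Moving along $\mathbf 1$ only increases $x_0$. Up to errors smaller than $\xi/2$ caused by $\zeta$, the forms $g_p,g_q,g_s$ and the form of the fourth corner take the values
$$\xi(U+\tfrac12),\qquad\xi(V+\tfrac12),\qquad\xi(Y+\tfrac12),\qquad\xi(U-V+Y+\tfrac12).$$
All six points of Lemma 2.1 satisfy $U-V+Y\le-1$, so the fourth form is negative there. The remaining forms are at most $-B^{-3}+O(\xi)<0$. Since $p\prec q\prec s$, the test points have the required labels.

**Smoothness.** A label is the first, middle or last vertex of at most $(hB)^2$ paths each, and receives $2$, $3$ or $1$ test points from such a path. So it has at most $T$ test points.

Let $v$ be a test point with label $p$. Both $v$ and $(x^p+v)/2$ agree with $x^p$ outside the set $J$ of its path. Given everything except $\zeta$, their $J$-coordinates are uniform on a cube of side at least $\xi/(20h)$, within $O(\sqrt{\ln B})$ of the origin. This conditional law is at most $\mathrm{poly}(h)$ times the Gaussian on $\mathbb R^J$. The coordinates of $x^p$ outside any fixed $J$ are $\mathrm{poly}(h)$-smooth, and there are only $\mathrm{poly}(h)$ possible sets $J$. Summing over them proves the claim. ∎

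### D.3 Proof of Lemma 4.3

Let $\varphi\le\Lambda$ be the density of $u$ relative to $\gamma$. Then
$$\Pr[u\in\mathcal S]=\mathbf E_{x\sim\gamma}\Big[\mathbb 1_{\mathcal C}(x)\cdot\frac1r\sum_{i=1}^r\varphi(x^{(i)})\Big].$$
The average has mean $1$ and variance at most $\Lambda/r$. The first bound follows by Cauchy–Schwarz.

For the second bound, let $\nu$ be the law of $\frac{u+v}2+\kappa\frac{v-u}2$, with $\kappa$ uniform in $\{-1,0,1\}$. Since $\nu\le\Lambda\gamma$, we can write $\gamma=\Lambda^{-1}\nu+(1-\Lambda^{-1})\nu'$ for a probability measure $\nu'$. Sample each block $x^{(i)}$ from this mixture, and call the block *active* if it is drawn from $\nu$.

Condition on the set of active blocks, on their pairs $(u,v)$, and on the inactive blocks. Let $n\le r$ be the number of active blocks. Now $x$ is an affine function of a uniform point of $\{-1,0,1\}^n$. Its true label is the same throughout this cube, because the classes of $g$ are convex. So membership in $\mathcal C$ is membership in one class of $f_{W,b}$, which is a convex set.

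By Fact A.4, the expected number of axis-parallel lines through a uniform point of the cube on which membership is not constant is $\widetilde O(n^{3/4})=O(r^{4/5})$. Without the conditioning, this expectation is at least $(r/\Lambda)\Pr[u\in\mathcal S,\ v\notin\mathcal S]$, since each block is active with probability $1/\Lambda$ and the other blocks are independent Gaussians. ∎
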